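\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\range}{range}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{The Reachable $k$-Compound and the Stable Subspace\\ of a Difference-Algebraic System}
\author{Claude}
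\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ofir and Margaliot proved that if a linear time-varying difference-algebraic system is uniformly stable and all solutions of its $k$-compound tend to zero, then its stable subspace has codimension less than $k$ among the consistent initial conditions. The converse is false. We add to the compound system a linear constraint, computed recursively from past coefficients, and obtain a test that is necessary and sufficient for every uniformly stable system, with no rank or index assumption. For such systems and $k\ge2$, the original test succeeds precisely when the new one does and one of the two coefficient matrices is eventually regular. In dimension $n$, with $2\le k\le n-1$, no linear equations for the compound variable that use a fixed finite window of coefficients, and hold for all compounds of solutions, give an exact test. We also remove uniform stability from the sufficiency part. Every tractable system has a sequence $\kappa$ that measures its lack of uniformity, and decay of the constrained compound at the rate $o(\kappa^{1-k})$ suffices. For each $\kappa$ we determine exactly which decay rates suffice.
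\end{abstract}

\section{Introduction}

Compound matrices describe how a dynamical system transports $k$-dimensional volumes. They underlie several recent developments in control theory, such as $k$-contraction \citep{WKM,BDM}. One of their classical uses is to count the solutions of a linear system that tend to zero \citep{M81,M90}.

We study this counting problem for the difference-algebraic equation (DAE)
\begin{equation}\label{eq:dae}
B(j+1)x(j+1)=A(j)x(j),\qquad j=0,1,\dots,
\end{equation}
where $A(j),B(j+1)\in\R^{n\times n}$ may both be singular. \citet{OM} associated with \eqref{eq:dae} the $k$-compound DAE
\begin{equation}\label{eq:comp}
B^{(k)}(j+1)y(j+1)=A^{(k)}(j)y(j),\qquad j=0,1,\dots.
\end{equation}
Their main result \citep[Thm.~9]{OM} assumes that \eqref{eq:dae} is tractable and uniformly stable. It states that if all solutions of \eqref{eq:comp} tend to zero, then the stable subspace of \eqref{eq:dae} has codimension less than $k$ in the space of consistent initial conditions. They also showed that the converse fails, because \eqref{eq:comp} can have solutions that are not built from solutions of \eqref{eq:dae}.

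Our main result, Thm.~\ref{thm:main}, improves this theorem in three ways.

First, it gives a necessary and sufficient test. We restrict \eqref{eq:comp} to compounds of states that can be reached from time zero. For a uniformly stable DAE, all solutions of this \emph{reachable compound} tend to zero if and only if the stable subspace has codimension less than $k$. The constraint uses no future coefficients, and the ranks and the index of the DAE may vary freely. For uniformly stable systems and $k\ge2$ we also find the exact scope of the original test: it requires, in addition, that $A(j)$ be eventually regular or $B(j)$ be eventually regular. Our constraint depends on the entire past. For $2\le k\le n-1$, Thm.~\ref{thm:window} shows that it cannot be replaced by linear equations for $y$ built from a finite window of coefficients, even if the window extends into the future.

Second, the sufficiency part needs only tractability. Every tractable DAE has a \emph{gauge} $\kappa(j)\ge1$, which can be taken constant in the uniformly stable case. The codimension bound holds whenever each solution of the reachable compound satisfies
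\[
\lim_{j\to\infty}\kappa(j)^{k-1}|y(j)|=0
\quad\text{or}\quad
\liminf_{j\to\infty}\kappa(j)^{k}|y(j)|=0 .
\]
Thm.~\ref{thm:sharp} shows, for every sequence $\kappa$, that no other decay rate suffices.

Third, when the codimension equals $k-1$, the theorem bounds the rate of convergence on the stable subspace in terms of the compound.

For ordinary differential equations (ODEs) the case $k=n$ goes back to Milloux and \citet{Hartman}, with extensions by \citet{Coppel65} and \citet{MM}; for difference equations see \citet{PP} and \citet{HS}. \citet{M81} proved the equivalence for ODEs and all $k$ under stability assumptions, and \citet{M84} combined compound equations with dichotomies. We claim no novelty for regular coefficients with a constant gauge. Gauges are modeled on ordinary and nonuniform dichotomies \citep{Coppel78,BV}, and the reachable subspaces are a time-varying form of the sequences of \citet{Wong}. Our constructions of extra solutions were suggested by the interval decomposition of zigzag diagrams \citep{CdS}, although the proofs do not use it. We know of no earlier converse to the theorem of Ofir and Margaliot, and of no earlier determination of the sufficient decay rates.

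Section~\ref{sec:prelim} collects background material. Section~\ref{sec:reach} defines the reachable compound, and Section~\ref{sec:analysis} describes the solutions of both compound systems. Section~\ref{sec:stable} contains the main theorem, its sharpness, and a population model. An elementary lemma on subspaces is proved in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm and $e^1,\dots,e^n$ is the standard basis of $\R^n$. \emph{Regular} means invertible, \emph{eventually} means for all large $j$, and \emph{iff} means if and only if. For a matrix $M$, regular or not, $M^{-1}\cW$ is the preimage of the subspace $\cW$. The initial time is zero; any other initial time is handled by a shift.

\section{Preliminaries}\label{sec:prelim}

\subsection{Compounds of matrices and subspaces}

Fix $k\in\{1,\dots,n\}$. The compound $M^{(k)}$ is the matrix of all $k\times k$ minors of $M$, in lexicographic order. We use the following standard facts \citep{M90,BDM}. The Cauchy--Binet formula reads $(M_1M_2)^{(k)}=M_1^{(k)}M_2^{(k)}$. The wedge product
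$u^1\wedge\dots\wedge u^k:=[\,u^1\ \cdots\ u^k\,]^{(k)}$
of vectors in $\R^n$ is multilinear and alternating, and
\begin{equation}\label{eq:cb}
M^{(k)}(u^1\wedge\dots\wedge u^k)=Mu^1\wedge\dots\wedge Mu^k .
\end{equation}
Its norm is the volume of the parallelotope spanned by the factors:
\begin{equation}\label{eq:vol}
|u^1\wedge\dots\wedge u^k|
=|u^1|\prod_{i=2}^k\dist\bigl(u^i,\spanop(u^1,\dots,u^{i-1})\bigr)
\le\prod_{i=1}^k|u^i| .
\end{equation}
For a subspace $\cU\subseteq\R^n$, let $\cU^{(k)}$ be the span of all wedge products of $k$ vectors in $\cU$. The products of $k$ distinct members of a basis of $\cU$, taken in increasing order, form a basis of $\cU^{(k)}$.

\begin{Lemma}\label{lem:sub}
Let $M\in\R^{n\times n}$, and let $\cU,\cW\subseteq\R^n$ be subspaces.
\begin{enumerate}
\item[(i)] $M^{(k)}\cU^{(k)}=(M\cU)^{(k)}$. If $M$ is injective on $\cU$, then $M^{(k)}$ is injective on $\cU^{(k)}$.
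\item[(ii)] If $M$ is injective on $\cU$, $y\in\cU^{(k)}$, and $M^{(k)}y\in\cW^{(k)}$, then $y\in(\cU\cap M^{-1}\cW)^{(k)}$.
\end{enumerate}
\end{Lemma}

\subsection{Difference-algebraic equations}

A \emph{solution} of \eqref{eq:dae} is a sequence $x(0),x(1),\dots$ that satisfies all the equations. Let $\cS$ be the space of solutions. Let $\cV(j)$ be the space of \emph{consistent} states at time $j$, that is, the first terms of sequences $x(j),x(j+1),\dots$ that satisfy the equations from time $j$ on.

The DAE is \emph{tractable} if the only solution with $x(0)=0$ is the zero solution. In that case
\[
d:=\dim\cS=\dim\cV(0)\le n,
\]
and the \emph{stable subspace} is
\[
\cX:=\{x(0): x\in\cS,\ \lim_{j\to\infty}x(j)=0\}\subseteq\cV(0).
\]
The DAE is \emph{uniformly stable} if there is $K\ge1$ such that $|x(i)|\le K|x(j)|$ whenever $i\ge j$ and $x$ satisfies the equations from time $j$ on. By linearity this is equivalent to the $\varepsilon$--$\delta$ definition used by \citet{OM}. It implies tractability.

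\section{The reachable $k$-compound DAE}\label{sec:reach}

Define subspaces of $\R^n$ by
\begin{equation}\label{eq:R}
\cR(0):=\R^n,\qquad \cR(j+1):=B(j+1)^{-1}\bigl(A(j)\cR(j)\bigr).
\end{equation}
Thus $\cR(j)$ consists of the last terms of the finite sequences $x(0),\dots,x(j)$ that satisfy the first $j$ equations in \eqref{eq:dae}. Such a sequence need not extend to a solution.

\begin{Definition}
The \emph{reachable $k$-compound} of \eqref{eq:dae} is the system
\begin{equation}\label{eq:rcomp}
B^{(k)}(j+1)y(j+1)=A^{(k)}(j)y(j),\qquad y(j)\in\cR(j)^{(k)},\qquad j=0,1,\dots.
\end{equation}
\end{Definition}

If $P(j)$ is the orthogonal projection onto $\cR(j)$, the constraint is the linear equation $P^{(k)}(j)y(j)=y(j)$. One recursion \eqref{eq:R} in $\R^n$ serves for all $k$.

Call a sequence \emph{genuine} if it is a linear combination of sequences $x^1(j)\wedge\dots\wedge x^k(j)$ with $x^1,\dots,x^k\in\cS$. Genuine sequences solve \eqref{eq:comp} by \eqref{eq:cb}, as observed in \citet[Prop.~3]{OM}. They also solve \eqref{eq:rcomp}, since $x(j)\in\cR(j)$ for every $x\in\cS$.

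\begin{Example}
The counterexample to the converse in \citet[Examples~4 and~5]{OM} has $A=\diag(0,1/2,1)$ and $B=\diag(1,1,0)$. All its solutions tend to zero, but $y(j)\equiv e^1\wedge e^3$ solves \eqref{eq:comp} with $k=2$. Here $\cR(j)=\spanop(e^2,e^3)$ for $j\ge1$. Substituting $y(j)=\eta(j)\,e^2\wedge e^3$ into \eqref{eq:rcomp} gives $0=\eta(j)/2$. Hence every solution of the reachable compound vanishes for $j\ge1$.
\end{Example}

\section{Analysis of the two compound systems}\label{sec:analysis}

\subsection{Solutions of the reachable compound}

The reachable compound need not be tractable. However, its extra solutions disappear after a finite time.

\begin{Proposition}\label{prop:reach}
Suppose that \eqref{eq:dae} is tractable. Then $A(j)$ is injective on $\cR(j)$ for all but at most $d$ values of $j$. If it is injective for all $j\ge J$, then every solution of \eqref{eq:rcomp} coincides for $j\ge J$ with a genuine sequence.
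\end{Proposition}

The proof rests on two lemmas. The first runs the system backward, and uses the familiar stabilization of images in an inverse system of finite-dimensional spaces.

\begin{Lemma}\label{lem:back}
Let $\cU(j)$, $j\ge J$, be subspaces such that $A(j)$ is injective on $\cU(j)$ and $B(j+1)\cU(j+1)\subseteq A(j)\cU(j)$. If $y$ solves \eqref{eq:comp} and $y(j)\in\cU(j)^{(k)}$ for all $j\ge J$, then $y(j)\in\cV(j)^{(k)}$ for all $j\ge J$.
\end{Lemma}

\begin{proof}
For $j\ge J$ choose $F(j)\in\R^{n\times n}$ with $F(j)\cU(j+1)\subseteq\cU(j)$ and
\begin{equation}\label{eq:F}
A(j)F(j)z=B(j+1)z\qquad\text{for all } z\in\cU(j+1).
\end{equation}
By \eqref{eq:cb} and \eqref{eq:comp},
\[
A^{(k)}(j)F^{(k)}(j)y(j+1)=B^{(k)}(j+1)y(j+1)=A^{(k)}(j)y(j).
\]
Both $F^{(k)}(j)y(j+1)$ and $y(j)$ lie in $\cU(j)^{(k)}$, so Lemma~\ref{lem:sub}(i) gives $y(j)=F^{(k)}(j)y(j+1)$. Consequently, for all $m>j$,
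\[
y(j)\in\cE_m(j)^{(k)},\qquad\text{where } \cE_m(j):=F(j)\cdots F(m-1)\,\cU(m).
\]
These subspaces of $\cU(j)$ decrease with $m$, so they equal a fixed subspace $\cE(j)$ for large $m$. Then $y(j)\in\cE(j)^{(k)}$ and $F(j)\cE(j+1)=\cE(j)$. By \eqref{eq:F}, for each $z\in\cE(j)$ there is $z'\in\cE(j+1)$ with $B(j+1)z'=A(j)z$. Repeating this step shows that $\cE(j)\subseteq\cV(j)$.
\end{proof}

The second lemma runs the system forward.

\begin{Lemma}\label{lem:forward}
Suppose that \eqref{eq:dae} is tractable. If $y$ solves \eqref{eq:comp} and $y(j)\in\cV(j)^{(k)}$ for all $j\ge J$, then $y$ coincides for $j\ge J$ with a genuine sequence.
\end{Lemma}

\begin{proof}
Let $\cN(0):=\{0\}$ and $\cN(j+1):=B(j+1)^{-1}(A(j)\cN(j))$. Then $\cN(j)\subseteq\cR(j)$ is the set of states reachable from $x(0)=0$. A vector in $\cN(j)\cap\cV(j)$ is the value at time $j$ of a solution with $x(0)=0$, so
\begin{equation}\label{eq:NV}
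\cN(j)\cap\cV(j)=\{0\}.
\end{equation}
Let $\Pi(j)$ be the orthogonal projection onto $\cN(j)^\perp$. We claim that
\begin{equation}\label{eq:claim}
\Pi^{(k)}(j)y(j)\in\cR(j)^{(k)}\qquad\text{for all } j\ge0 .
\end{equation}
This is trivial for $j=0$. Assume it for $j$, write $A=A(j)$ and $B=B(j+1)$, and let $\Gamma$ be the orthogonal projection onto $(A\cN(j))^\perp$. Then $\Gamma A=\Gamma A\Pi(j)$. Also $\ker(\Gamma B)=\cN(j+1)$, so $\Gamma B=\Gamma B\Pi(j+1)$ and $\Gamma B$ is injective on $\cN(j+1)^\perp$. Multiplying \eqref{eq:comp} by $\Gamma^{(k)}$ gives
\[
(\Gamma B)^{(k)}\Pi^{(k)}(j+1)y(j+1)=(\Gamma A)^{(k)}\Pi^{(k)}(j)y(j)\in(\Gamma A\cR(j))^{(k)} .
\]
Now $\Gamma Bz\in\Gamma A\cR(j)$ iff $Bz\in A\cR(j)+A\cN(j)=A\cR(j)$, that is, iff $z\in\cR(j+1)$. Lemma~\ref{lem:sub}(ii), with $M=\Gamma B$ and $\cU=\cN(j+1)^\perp$, yields \eqref{eq:claim} for $j+1$.

By \eqref{eq:NV}, $\Pi(J)$ is injective on $\cV(J)$. Moreover $\Pi(J)^{-1}\cR(J)=\cR(J)$, since $z-\Pi(J)z\in\cN(J)\subseteq\cR(J)$ for all $z$. So \eqref{eq:claim} and Lemma~\ref{lem:sub}(ii) give
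\[
y(J)\in(\cV(J)\cap\cR(J))^{(k)}.
\]
Each vector in $\cV(J)\cap\cR(J)$ is the value of a solution at time $J$. Hence there is a genuine sequence $g$ with $g(J)=y(J)$.

The difference $h:=y-g$ solves \eqref{eq:comp}, and $h(j)\in\cV(j)^{(k)}$ for $j\ge J$. Since $\ker B(j+1)\subseteq\cN(j+1)$, it follows from \eqref{eq:NV} and Lemma~\ref{lem:sub}(i) that $B^{(k)}(j+1)$ is injective on $\cV(j+1)^{(k)}$. Thus, for $j\ge J$, $h(j)=0$ implies $h(j+1)=0$. As $h(J)=0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:reach}]
Suppose that $0\ne z\in\cR(j)\cap\ker A(j)$. Take a finite sequence that reaches $z$ at time $j$, and extend it by zeros. This is a solution whose last nonzero term is at time $j$. Solutions obtained from different values of $j$ are linearly independent, so there are at most $d$ such values. For the second assertion apply Lemma~\ref{lem:back} with $\cU(j)=\cR(j)$, and then Lemma~\ref{lem:forward}.
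\end{proof}

\subsection{Solutions of the unconstrained compound}

For \eqref{eq:comp} everything depends on the condition
\begin{equation}\tag{Reg}\label{eq:reg}
A(j)\text{ is eventually regular,}\quad\text{or}\quad B(j)\text{ is eventually regular.}
\end{equation}
The next result is a time-varying counterpart of \citet[Props.~4 and~8]{OM}, and extends their construction of a common kernel vector. Here $A$ and $B$ need never be singular at the same time.

\begin{Proposition}\label{prop:reg}
Suppose that \eqref{eq:dae} is tractable, and let $2\le k\le n$. If \eqref{eq:reg} holds, then every solution of \eqref{eq:comp} eventually coincides with a genuine sequence. If \eqref{eq:reg} fails, then \eqref{eq:comp} has an unbounded solution.
\end{Proposition}

\begin{proof}
Let $y$ solve \eqref{eq:comp}. If $B(j)$ is eventually regular, then $\cV(j)=\R^n$ eventually. If $A(j)$ is eventually regular, then Lemma~\ref{lem:back} applies with $\cU(j)=\R^n$. In both cases $y(j)\in\cV(j)^{(k)}$ eventually, and Lemma~\ref{lem:forward} proves the first assertion.

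Suppose that \eqref{eq:reg} fails, and take an arbitrarily large $t_0\ge1$ with $B(t_0)$ singular. Let $\tau$ be the first time $j\ge t_0$ at which $A(j)$ is singular, and let $t$ be the last time $j\le\tau$ at which $B(j)$ is singular. Then $t_0\le t\le\tau$, and $A(j)$ and $B(j+1)$ are regular for $t\le j<\tau$. Define regular matrices by
\[
\Psi(t):=I,\qquad \Psi(j+1):=B(j+1)^{-1}A(j)\Psi(j),\quad t\le j<\tau .
\]
Since $2\le k\le n$, there is $Z\in\R^{n\times k}$ of rank $k$ whose range contains a nonzero vector of $\ker B(t)$ and a nonzero vector of $\ker(A(\tau)\Psi(\tau))$. Put $y(j):=(\Psi(j)Z)^{(k)}\ne0$ for $t\le j\le\tau$, and $y(j):=0$ otherwise. The Cauchy--Binet formula gives \eqref{eq:comp} for $t\le j<\tau$. The equations for $j=t-1$ and $j=\tau$ hold because $B(t)Z$ and $A(\tau)\Psi(\tau)Z$ have rank less than $k$. The remaining equations read $0=0$.

We thus have infinitely many nonzero solutions with pairwise disjoint finite supports. Scale the $m$th one to have maximal norm $m$. Their sum is an unbounded solution.
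\end{proof}

\subsection{Finite windows of coefficients}

The recursion \eqref{eq:R} remembers the whole past. One might hope to remove the extra solutions using only a bounded number of neighboring coefficients.

\begin{Definition}
Fix $n$, $k$, and an integer $w\ge0$. A \emph{rule of width $w$} assigns to each DAE \eqref{eq:dae} and each $j\ge0$ a system of homogeneous linear equations in the unknowns $y(i)\in\R^{\binom nk}$, where $i\ge0$ and $|i-j|\le w$. These equations may depend in any way on $j$ and on the matrices $A(i),B(i+1)$ with $|i-j|\le w$, but on nothing else. The rule is \emph{sound} if, for each uniformly stable DAE, all genuine sequences satisfy all the assigned equations.
\end{Definition}

For instance, \eqref{eq:comp} is a sound rule of width one.

\begin{Theorem}\label{thm:window}
Let $2\le k\le n-1$ and $w\ge0$. There is a periodic, uniformly stable DAE with $\dim\cX=d=n-1$ for which the equations assigned by any sound rule of width $w$ have an unbounded solution.
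\end{Theorem}

\begin{proof}
Let $T:=2w+2$. Put $\theta(j):=0$ if $T$ divides $j$, and $\theta(j):=1$ otherwise. Consider the DAE
\begin{equation}\label{eq:periodic}
\begin{aligned}
x_1(j+1)&=\theta(j)x_1(j),\\
\theta(j+1)x_2(j+1)&=x_2(j),\\
x_\ell(j+1)&=x_\ell(j)/2,\qquad \ell=3,\dots,n .
\end{aligned}
\end{equation}
The second row forces $x_2=0$. The other coordinates have arbitrary initial values, and their absolute values do not increase and tend to zero. So \eqref{eq:periodic} is uniformly stable, and $\dim\cX=d=n-1$.

Fix a positive multiple $t$ of $T$. For $\varepsilon\in\{0,1\}$ let $\Sigma_\varepsilon$ be obtained from \eqref{eq:periodic} by two changes. For $j<t$, the first row becomes $x_1(j+1)=x_1(j)$. For $j=t+T-1$, the second row becomes
\[
0=x_2(j)-\varepsilon\,2^{T-1}x_3(j).
\]
Only equations with $j\le t-T$ or $j=t+T-1$ are altered. Hence the three DAEs have the same matrices $A(j),B(j+1)$ for $|j-t|\le2w$.

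Consider a sequence that satisfies $\Sigma_\varepsilon$ from some time on. For $\ell\ne2$, $|x_\ell(j)|$ does not increase. Also, $x_2(j)=\varepsilon2^{j-t}x_3(j)$ for $t\le j<t+T$, and $x_2(j)=0$ at other times. Therefore $\Sigma_\varepsilon$ is uniformly stable.

Let $u(j):=e^1$ for $j\le t$, and $s(j):=e^2$ for $t\le j<t+T$, with both sequences zero at other times. Let $v^\ell(j):=2^{t-j}e^\ell$. Then $u$, $v^3+\varepsilon s$, and $v^4,\dots,v^{k+1}$ solve $\Sigma_\varepsilon$; the last list is empty if $k=2$. So
\[
y^\varepsilon:=u\wedge(v^3+\varepsilon s)\wedge v^4\wedge\dots\wedge v^{k+1}
\]
is genuine for $\Sigma_\varepsilon$. The difference
\[
z^t:=y^1-y^0=u\wedge s\wedge v^4\wedge\dots\wedge v^{k+1}
\]
has norm one at time $t$ and vanishes at all other times.

Take a sound rule of width $w$. At a time $j$ with $|j-t|\le w$ it assigns the same equations to $\Sigma_0$, $\Sigma_1$, and \eqref{eq:periodic}. Both $y^0$ and $y^1$ satisfy them, and hence so does $z^t$. The equations assigned at other times do not involve $y(t)$. Thus $z^t$ satisfies all equations assigned to \eqref{eq:periodic}. Each equation involves finitely many times, so the unbounded sequence $\sum_{m\ge1}m\,z^{mT}$ satisfies them as well.
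\end{proof}

\section{The set of stable initial conditions}\label{sec:stable}

To go beyond uniform stability we need to measure how far a DAE is from it.

\begin{Definition}\label{def:gauge}
Suppose that \eqref{eq:dae} is tractable. A sequence $\kappa(j)\ge1$ is a \emph{gauge} if there is a decomposition $\cS=\cS_+\oplus\cS_-$ such that every solution $x=x_++x_-$, with $x_\pm\in\cS_\pm$, satisfies
\begin{equation}\label{eq:gauge}
|x_+(i)|\le\kappa(j)|x(j)|,\qquad |x_-(0)|\le\kappa(j)|x(j)|\qquad\text{for all } i\ge j\ge0 .
\end{equation}
\end{Definition}

With $\cS_-=\{0\}$ this is the nonuniform stability estimate $|x(i)|\le\kappa(j)|x(j)|$. In particular, a uniformly stable DAE has the constant gauge $K$. A nonzero $\cS_-$ allows unbounded solutions.

\begin{Remark}
Every tractable DAE has a gauge. Let $\cS_+$ consist of the solutions that eventually vanish, and let $\cS_-$ be any complement. Suppose that $x(j)=0$. Replacing the earlier terms of $x$ by zeros gives a solution with zero initial value, so $x(i)=0$ for all $i\ge j$. Thus the seminorm $\sup_{i\ge j}|x_+(i)|+|x_-(0)|$ vanishes wherever the seminorm $|x(j)|$ does. Since $\cS$ is finite-dimensional, the first is at most a constant $\kappa(j)$ times the second.
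\end{Remark}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Suppose that \eqref{eq:dae} is tractable, let $\kappa$ be a gauge, and fix $k\in\{1,\dots,n\}$. Consider the following statements.
\begin{enumerate}
\item[(a)] All solutions of the compound \eqref{eq:comp} tend to zero.
\item[(a$'$)] All solutions of the reachable compound \eqref{eq:rcomp} tend to zero.
\item[(a$_\kappa$)] Each solution of \eqref{eq:rcomp} satisfies
\[
\lim_{j\to\infty}\kappa(j)^{k-1}|y(j)|=0\quad\text{or}\quad\liminf_{j\to\infty}\kappa(j)^k|y(j)|=0 .
\]
\item[(b)] $\dim\cX\ge d-k+1$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[1.] {\rm(a$_\kappa$)} implies {\rm(b)}.
\item[2.] Suppose that all solutions of \eqref{eq:dae} are bounded and $\liminf_{j\to\infty}\kappa(j)<\infty$, as is the case for a uniformly stable DAE with a constant gauge. Then {\rm(a$'$)} is equivalent to {\rm(b)}. If $k\ge2$, then {\rm(a)} holds iff both {\rm(b)} and \eqref{eq:reg} hold.
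\item[3.] If $\dim\cX=d-k+1$, then for each solution $x$ with $x(0)\in\cX$ there is a solution $y$ of \eqref{eq:rcomp} such that $|x(j)|\le\kappa(j)^{k-1}|y(j)|$ for all $j\ge0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We first derive a lower bound on volumes. Define a seminorm on $\cS$ by
\[
\nu(x):=\limsup_{i\to\infty}|x_+(i)|+|x_-(0)| .
\]
By \eqref{eq:gauge}, $\nu(x)\le2\kappa(j)|x(j)|$ for every $j$. If $\nu(x)=0$, then $x_-=0$ by tractability, and $x=x_+$ tends to zero. So the seminorm $\dist(x(0),\cX)$ vanishes wherever $\nu$ does, and is therefore bounded by a multiple of $\nu$. Hence there is $C>0$ such that
\begin{equation}\label{eq:dist}
\dist(x(0),\cX)\le C\kappa(j)|x(j)|\qquad\text{for all } x\in\cS,\ j\ge0 .
\end{equation}

Let $x^1,\dots,x^k$ be solutions with pairwise orthogonal initial values, such that $x^2(0),\dots,x^k(0)$ are unit vectors in $\cX^\perp$. The sequence $y:=x^1\wedge\dots\wedge x^k$ solves \eqref{eq:rcomp}. Fix $j\ge0$ and $i\in\{2,\dots,k\}$. The distance from $x^i(j)$ to $\spanop(x^1(j),\dots,x^{i-1}(j))$ equals $|z(j)|$ for some solution of the form $z=x^i+\sum_{\ell<i}c_\ell x^\ell$. Since $x^i(0)$ is a unit vector in $\cX^\perp$,
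\[
\dist(z(0),\cX)\ge z(0)^Tx^i(0)=1 .
\]
By \eqref{eq:dist}, $|z(j)|\ge1/(C\kappa(j))$. Substituting into \eqref{eq:vol} gives
\begin{equation}\label{eq:key}
|x^1(j)|\le(C\kappa(j))^{k-1}|y(j)|\qquad\text{for all } j\ge0 .
\end{equation}

\emph{Part 1.} Suppose that (b) fails. Then $\dim(\cV(0)\cap\cX^\perp)\ge k$, so we may choose $x^1(0),\dots,x^k(0)$ orthonormal in this space. The solution $x^1$ does not tend to zero. By \eqref{eq:key}, neither does $\kappa(j)^{k-1}|y(j)|$. Also, \eqref{eq:dist} gives $|x^1(j)|\ge1/(C\kappa(j))$, so $\kappa(j)^k|y(j)|\ge C^{-k}$ for all $j$. Thus (a$_\kappa$) fails.

\emph{Part 2.} Since $\kappa$ is bounded along a subsequence, (a$'$) implies (a$_\kappa$), and hence (b). Conversely, assume (b). Then $\cS$ has a basis in which at most $k-1$ members do not tend to zero. A wedge product of $k$ distinct members has a factor that tends to zero, and its other factors are bounded. By \eqref{eq:vol} and multilinearity, every genuine sequence tends to zero. Prop.~\ref{prop:reach} now gives (a$'$).

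Let $k\ge2$. If (b) and \eqref{eq:reg} hold, the same argument with Prop.~\ref{prop:reg} gives (a). If (a) holds, then \eqref{eq:reg} holds by Prop.~\ref{prop:reg}. Also (a$'$) holds, since solutions of \eqref{eq:rcomp} solve \eqref{eq:comp}, and so (b) holds.

\emph{Part 3.} Take $x^1=x$, and let $x^2(0),\dots,x^k(0)$ be an orthonormal basis of $\cV(0)\cap\cX^\perp$. By \eqref{eq:key}, the solution $C^{k-1}y$ has the required property.
\end{proof}

The theorem of Ofir and Margaliot is the implication from (a) to (b) in Part~2, for uniformly stable systems. Their hypothesis (a) can never hold when $k\ge2$ and each of $A(j)$, $B(j)$ is singular infinitely often. Condition (a$'$) remains exact in that case.

\begin{Remark}
The exact test can be written in the square form \eqref{eq:comp}. Let $\tilde A(j)$ agree with $A(j)$ on $\cR(j)$, and extend it to a regular matrix whenever $A(j)$ is injective on $\cR(j)$. Replacing $A$ by $\tilde A$ changes neither the subspaces $\cR(j)$ nor the space $\cS$. By Prop.~\ref{prop:reach}, the new DAE satisfies \eqref{eq:reg}. The hypotheses of Part~2 involve only $\cS$. Under them, (b) therefore holds iff all solutions of $B^{(k)}(j+1)y(j+1)=\tilde A^{(k)}(j)y(j)$ tend to zero.
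\end{Remark}

\begin{Example}
Let $n=k=2$ and $B=I$. For $A=\diag(1/2,4)$ there is a constant gauge, and (b) holds while (a$'$) fails. So boundedness cannot be dropped from Part~2.

Next let $A(j)$ alternate between $\diag(1,1/2)$ and $\diag(1/2,1)$ on successive blocks of time. This system is uniformly stable, $y(j)=2^{-j}y(0)$, and $\dim\cX=2>d-k+1$. Let $\rho(j)>0$ tend to zero. Consider the solution with $x(0)=e^1+e^2$, and prolong the $m$th block until the coordinate that is constant on it exceeds $m\rho(j)$. Then no nonzero solution is $O(\rho(j))$. So the dimension assumption cannot be dropped from Part~3.
\end{Example}

\subsection{The sufficient decay rates}

The two alternatives in (a$_\kappa$) account for all decay rates that force (b).

\begin{Theorem}\label{thm:sharp}
Fix $1\le k\le n$ and sequences $\kappa(j)\ge1$ and $\delta(j)>0$. The following are equivalent.
\begin{enumerate}
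\item[(i)] $\lim_{j\to\infty}\kappa(j)^{k-1}\delta(j)=0$ or $\liminf_{j\to\infty}\kappa(j)^k\delta(j)=0$.
\item[(ii)] Statement {\rm(b)} holds for every tractable DAE in $\R^n$ that has the gauge $\kappa$ and for which all solutions of \eqref{eq:rcomp} are $O(\delta(j))$.
\end{enumerate}
If {\rm(i)} fails, there is a counterexample to {\rm(ii)} with $B=I$, with $A(j)$ regular and diagonal, and with all solutions bounded.
\end{Theorem}

\begin{proof}
Part~1 of Thm.~\ref{thm:main} shows that (i) implies (ii). Suppose that (i) fails. Then there are $\gamma>0$ and an infinite set $\cT$ of times such that
\[
\kappa(j)^k\delta(j)\ge\gamma\ \text{ for all } j,\qquad
\kappa(j)^{k-1}\delta(j)\ge\gamma\ \text{ for } j\in\cT .
\]
Partition $\cT$ into infinite sets $\cT_1,\dots,\cT_k$. For $\ell\le k$ put $\varphi_\ell(j):=1$ if $j\in\cT_\ell$, and $\varphi_\ell(j):=1/\kappa(j)$ otherwise. For $\ell>k$ put $\varphi_\ell(j):=2^{-j}/\max_{i\le j}\kappa(i)$. Let $B=I$ and
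\[
A(j):=\diag\left(\frac{\varphi_1(j+1)}{\varphi_1(j)},\dots,\frac{\varphi_n(j+1)}{\varphi_n(j)}\right).
\]
The solutions are $x_\ell(j)=c_\ell\varphi_\ell(j)$, and they are bounded.

For $i\ge j$ we have $\varphi_\ell(i)\le1\le\kappa(j)\varphi_\ell(j)$ if $\ell\le k$, and $\varphi_\ell(i)\le\varphi_\ell(j)$ if $\ell>k$. So $\kappa$ is a gauge with $\cS_-=\{0\}$. A solution tends to zero iff $c_1=\dots=c_k=0$. Hence $\dim\cX=n-k=d-k$, and (b) fails.

Each coordinate of a solution of the compound is a constant times a product of $k$ of the $\varphi_\ell$ with distinct indices. For $j\notin\cT$ this product is at most $\kappa(j)^{-k}$. For $j\in\cT$ at most one factor exceeds $1/\kappa(j)$, and that factor equals one, so the product is at most $\kappa(j)^{1-k}$. In both cases it is at most $\delta(j)/\gamma$.
\end{proof}

In particular, let $k\ge2$, let $\kappa(j)\to\infty$, and take $\delta=\kappa^{1-k}$. We obtain a system with gauge $\kappa$ and bounded solutions for which (a) and (a$'$) hold but (b) fails. So the assumption $\liminf\kappa(j)<\infty$ in Part~2 of Thm.~\ref{thm:main} cannot be relaxed to any rate of growth, however slow.

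\begin{Remark}
The coefficients in this counterexample may be unbounded, but the exponent $k-1$ is also sharp for bounded ones. Suppose that $\kappa(j)\to\infty$ and $\kappa(j)\le\kappa(j+1)\le\mu\kappa(j)$ for a constant $\mu$. Let
\[
\psi_t(j):=(2\mu)^{-|j-t|},\qquad I_t:=\{j\ge0:\psi_t(j)>1/\kappa(j)\}.
\]
Each $I_t$ is finite, and each $j$ lies in finitely many $I_t$. So there is an infinite set $\cT$ for which the sets $I_t$, $t\in\cT$, are pairwise disjoint. Partition it as before, and take $\varphi_\ell:=\max\{1/\kappa,\sup_{t\in\cT_\ell}\psi_t\}$ for $\ell\le k$ and $\varphi_\ell:=1/\kappa$ for $\ell>k$. Then $1/\kappa\le\varphi_\ell\le1$, and at each time at most one $\varphi_\ell$ exceeds $1/\kappa$. As above, $\kappa$ is a gauge, the compound solutions are $O(\kappa^{1-k})$, and (b) fails. Now the norms of $A(j)$ and $A(j)^{-1}$ are at most $2\mu$.
\end{Remark}

\subsection{Application to a time-varying Leslie model}

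Consider a population with three age classes, $z(j+1)=L(j)z(j)$, where
\[
L(j)=\begin{bmatrix}b_1(j)&b_2(j)&0\\p_1(j)&0&0\\0&p_2(j)&0\end{bmatrix}.
\]
Here the $b_i$ are fertilities and the $p_i$ are survival rates. Adjoining the total population as an algebraic variable $x_4$ gives a DAE with $n=4$, $d=3$, and
\[
A(j)=\begin{bmatrix}L(j)&0\\ \mathbf 1^T&-1\end{bmatrix},\qquad B=\diag(1,1,1,0),
\]
where $\mathbf 1$ is the vector of ones. Both matrices are always singular, so (a) fails for every $k\ge2$, whatever the parameters. We apply the reachable test with $k=2$.

Assume that $b_2(j),p_1(j),p_2(j)$ stay in a compact subset of $(0,\infty)$, that $b_1(j)\ge0$, and that each cohort at most replaces itself:
\begin{equation}\label{eq:cohort}
b_1(j)+p_1(j)b_2(j+1)\le1 .
\end{equation}
Then $|x_1(j)|+b_2(j)|x_2(j)|$ does not increase along the dynamics. Since $x_3(j+1)=p_2(j)x_2(j)$ and $x_4=x_1+x_2+x_3$, the DAE is uniformly stable.

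Identify $\R^3$ with $\spanop(e^1,e^2,e^3)$, and put $\hat z:=z+(\mathbf 1^Tz)e^4$ for $z\in\R^3$. Then
\[
A(j)\hat z=L(j)z,\qquad B\hat z=z,\qquad A(j)e^4=-e^4,\qquad Be^4=0 .
\]
Let $c^1(j),c^2(j)$ be the first two columns of $L(j)$. In these bases, the map $L(j):\range L(j-1)\to\range L(j)$ is given by the leading $2\times2$ block of $L(j-1)$, whose determinant is $-b_2(j-1)p_1(j-1)\ne0$. Hence $\cR(j)=\spanop(\hat c^1(j-1),\hat c^2(j-1),e^4)$ for $j\ge1$, and we may write
\[
y(j)=\eta(j)\,\hat c^1(j-1)\wedge\hat c^2(j-1)+\hat\zeta(j)\wedge e^4,\qquad \zeta(j)\in\range L(j-1).
\]
For $j\ge1$ the reachable compound reduces to
\[
\zeta(j)=0,\qquad \eta(j+1)=-b_2(j-1)p_1(j-1)\,\eta(j).
\]
The value $\eta(1)$ is arbitrary, as one sees by taking $y(0)=\eta(1)\,\hat e^1\wedge\hat e^2$. The norm of $\hat c^1(j)\wedge\hat c^2(j)$ is bounded above and away from zero. Part~2 of Thm.~\ref{thm:main} therefore gives
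\[
\dim\cX\ge2\quad\text{iff}\quad\lim_{j\to\infty}\prod_{i<j}b_2(i)p_1(i)=0 .
\]

Suppose that equality holds in \eqref{eq:cohort} for all $j$. Then $x_1(j)+b_2(j)x_2(j)$ is conserved, so $\dim\cX\le2$. The product above is comparable to $\prod_{i<j}(1-b_1(i))$, so $\dim\cX=2$ iff $\sum_jb_1(j)=\infty$. In that case Part~3 shows that two populations with the same conserved quantity approach each other at the rate $O(\prod_{i<j}(1-b_1(i)))$.

\begin{Remark}
\citet[Sec.~6.1]{OM} consider the backward model $Lx(j+1)=x(j)$ with constant $b_1=1.1$, $b_2=2.3$, and $p_1=0.9$. The nonzero eigenvalues of $L$ are $\lambda_1\approx2.09$ and $\lambda_2\approx-0.99$, with eigenvectors $v^1,v^2$. The solution $\lambda_2^{-j}v^2$ is unbounded, so this DAE is not uniformly stable; they confirm the conclusion there by computing an eigenvalue. The DAE does have a constant gauge, with $\cS_+$ spanned by $\lambda_1^{-j}v^1$ and $\cS_-$ spanned by $\lambda_2^{-j}v^2$. It is therefore covered by Part~1 of Thm.~\ref{thm:main}.
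\end{Remark}

\section{Conclusion}

For a tractable DAE, restricting the $k$-compound to reachable states removes its extra solutions after a finite time. For uniformly stable systems this turns the sufficient condition of Ofir and Margaliot into a characterization of the dimension of the stable subspace. For general tractable systems it gives a sufficient condition whose decay rates are optimal for each gauge.

Two questions remain. Thm.~\ref{thm:window} concerns equations in $y$ alone, and we do not know whether finitely many auxiliary variables permit an exact test from a finite window. It would also be interesting to find an analogue of the reachable compound for differential-algebraic equations in continuous time.

\section*{Appendix: Proof of Lemma~\ref{lem:sub}}

The equality in (i) follows from \eqref{eq:cb}. If $M$ is injective on $\cU$, then $\cU^{(k)}$ and $(M\cU)^{(k)}$ have the same dimension, so the surjection $M^{(k)}$ between them is injective.

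For (ii), note first that any two subspaces satisfy
\[
\cU_1^{(k)}\cap\cU_2^{(k)}=(\cU_1\cap\cU_2)^{(k)} .
\]
Indeed, choose a basis of $\R^n$ that contains bases of $\cU_1\cap\cU_2$, $\cU_1$, and $\cU_2$. Both sides are spanned by the wedge products of those basis vectors that lie in $\cU_1\cap\cU_2$. Now $M\cU\cap\cW=M(\cU\cap M^{-1}\cW)$, so
\[
M^{(k)}y\in(M\cU)^{(k)}\cap\cW^{(k)}=M^{(k)}(\cU\cap M^{-1}\cW)^{(k)} .
\]
Injectivity of $M^{(k)}$ on $\cU^{(k)}$ gives (ii). \qed

\end{document}
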